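# Sequential Learning with Overlapping Search Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fershtman and Pavan (2020) show that an index policy is optimal for a decision maker who both explores known alternatives and searches for new ones. We ask how much of this survives when she can search several sources that list some of the same alternatives. Payoffs are bounded, search costs only time, and indices are recomputed net of duplicates. Adding a second source to a stationary one can reduce the payoff of the index policy to a fraction arbitrarily close to the Euler–Gompertz constant, $\gamma=0.5963\ldots$, of its former level. If the stationary source has a fixed page layout, no collection of additional sources can reduce it further. The index policy always earns at least half of the optimum, and at least $0.58$ of it when all layouts are fixed. Unless P = NP, no deterministic polynomial-time policy guarantees $0.682$. With direct search costs, the index policy guarantees no positive fraction.

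## 1 Introduction

A decision maker (DM) who wants to enlarge her consideration set can usually look in several places, and these places tend to offer many of the same alternatives. Hotels appear on several booking sites, and job candidates register with several agencies. Searching one source then changes what the others can bring.

Fershtman and Pavan (2020; hereafter FP) attach an index to the option of searching and prove that it is optimal always to take the action with the highest index. In their Section 4 they note that the result extends to several search options with independent outcomes, and that it can fail when outcomes are correlated. This paper measures the failure when the correlation comes from duplicates.

Consider a consumer who can use two websites with similar rankings. After reading a few pages on one, she must scroll past familiar listings before the other shows her anything new. Each page she reads therefore makes switching less attractive. The index of a site ignores this effect on its rival, so a slightly better first page can lock her into a much worse site.

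We model a source as a list of pages. Each page displays some *lots*, which are independent random bundles of alternatives, and different sources may display the same lot. The alternatives are arbitrary Markov reward processes with bounded payoffs. As in FP's Sections 2.2 and 3.5, the only cost of search is the period it takes. The DM recomputes the index of every source after deleting the lots she has found.

Our first result is an example with two sources, one stationary and one deteriorating, that list the same lots in the same order. In the limit, the index policy earns only the fraction

$$\gamma=\int_0^\infty\frac{e^{-s}}{1+s}\,ds=0.5963\ldots$$

of what it would earn from the stationary source alone. A different index formula cannot help. The same loss befalls every rule that sees each source only through its own distribution of outcomes and is optimal when sources are independent.

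Our second result is that this example is the worst possible. If one source has a deterministic list and is stationary or improving, the index policy keeps at least the fraction $\gamma$ of the payoff attainable with that source, whatever other sources are added. The proof rests on a quantity attached to value functions that adds up across lots and cannot be increased by delay or by adaptive choice.

Our third result compares the index policy with the fully optimal policy. The ratio is at least $1/2$ in general and at least $0.58$ for deterministic lists. For such lists the worst case therefore lies between $0.58$ and $0.5964$. We do not determine it exactly.

Section 2 presents the example, and Section 3 the model and the guarantees. Section 4 treats other policies and direct costs, and Section 5 concludes. Proofs omitted from the text are in the Appendix.

### 1.1 Relation to the literature

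Index policies are optimal for independent boxes (Weitzman, 1979) and for independent branching arms (Weiss, 1988; Keller and Oldale, 2003; FP). In these models each alternative can be reached in only one way.

Three papers are closest to our question. Boodaghians, Fusco, Lazos and Leonardi (2020) show that the undiscounted Pandora problem is NP-hard to approximate within $0.9997$ when boxes can be reached along several paths. Choi (2026) finds an optimal index rule for collecting facts from overlapping one-shot sources, assuming laminar overlap and proportional reporting rates. Vu, Choi, Ravindran and Fu (2026) show that no rule using only the separate laws of the arms is always optimal when arms share information, and they bound the regret of recomputed indices by instance-dependent terms. Our Corollary 1 is a quantitative statement of the same kind as their impossibility result.

Constant-factor guarantees are known for independent controlled processes (Chawla, Christou and Dang, 2025) and for correlated boxes under cost minimization against a fixed-order benchmark (Gergatsouli and Tzamos, 2023). Neither covers overlapping sources, for which we know of no earlier constant-factor guarantee.

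We borrow several tools. Lemma 1(a) adapts the bound of Whittle (1980); see Brown and Smith (2013). Its expression through surrogate prizes follows Kleinberg, Waggoner and Weyl (2016) and Chawla, Christou, Harlev and Scully (2024). Splitting a benchmark into what a greedy rule has collected and what remains is standard for coverage problems (for example, Streeter and Golovin, 2008). The use of many scales in Theorem 2(ii) and Proposition 2 is modeled on Feige, Lovász and Tetali (2004).

## 2 Two websites with the same listings

There are lots $1,2,\ldots$. Independently, each contains with probability $\pi\in(0,1)$ an alternative that pays $1$ in every period in which it is used, and is otherwise empty. The DM starts with only an outside option worth zero and discounts by $\delta$. Turning a page takes one period and reveals the contents of its lots.

Both sources list the lots in their natural order. Source 1 shows $m$ lots on every page. Page $t+1$ of source 2 shows $m_t$ lots, where

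$$m_t=\big\lfloor m\,\delta^{\lfloor n_t/m\rfloor}\big\rfloor+1,\qquad n_0=0,\quad n_{t+1}=n_t+m_t. \tag{1}$$

Taken alone, source 1 is stationary and source 2 is deteriorating in FP's sense. The only advantage of source 2 is that its first page has one extra lot.

The index of a source is the highest expected discounted payoff per unit of expected discounted time that the DM can earn, up to a stopping time, by searching it and using what it brings (FP, equation (7)). Lots already found are treated as absent. Let $V^\chi$ be the payoff of the index policy, and $V^1$ the optimal payoff when only source 1 exists. Throughout, discounted payoffs are multiplied by $1-\delta$.

**Proposition 1.** *The index policy never searches source 1. For every $\varepsilon>0$ there are $\delta$, $m$ and $\pi$ such that $V^\chi\le(\gamma+\varepsilon)V^1$.*

For intuition, take time to be continuous with discount rate one. Suppose the DM has seen the lots that source 1 would show in time $g$. Its index has then fallen by the factor $e^{-g}$, so source 2 keeps her attention by delivering at relative speed $e^{-g}$. Solving $dg/ds=e^{-g}$ gives speed $1/(1+s)$ at time $s$, and the discounted average of this speed is $\gamma$.

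Call a rule *separable* if its choice depends only on $\delta$, the states of the known alternatives and, for each source taken by itself, the law of the types that its remaining pages would add.

**Corollary 1.** *The payoff bound in Proposition 1 holds for every separable rule that is optimal whenever the sources are independent.*

## 3 General sources

### 3.1 General framework

There are countably many lots. Each contains a finite random collection of alternatives with random types, independently across lots. Given their types, the alternatives are independent Markov reward processes that move only when explored, as in FP's Section 3.1. Flow payoffs lie in $[-\bar u,\bar u]$, so exploration may be costly. An outside option paying zero is always available. Lot $0$ is the initial consideration set and appears on no page.

There are finitely many sources. The *list* of a source is an infinite sequence of pages, each a finite and possibly empty set of lots. Lists may be random, with arbitrary dependence among the pages of one list, which allows for learning about a source. Different lists are independent of one another and of the contents of the lots. The DM knows all distributions. When a list is *deterministic*, she knows which lots are on which page, but not what they contain.

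Searching a source takes one period and pays zero. It reveals the next page and adds the contents of its new lots to the consideration set. Let $S$ record the pages turned so far, with initial value $\emptyset$, and let $S+j$ be the state after one more search of source $j$.

The *residual technology* of source $j$ consists of its remaining pages with all found lots deleted. It is a search technology in FP's sense. Let $I_j(S)\geq0$ be its index, and let $I(S)=\max_jI_j(S)$. The index policy takes an action with the highest index, breaking ties in favor of search and then in favor of the lowest-numbered source. Its payoff is $V^\chi$, and the optimal payoff is $V^*$.

We use the following result (FP, Theorem 1). With at most one source, the index policy is optimal. If the DM also has a safe alternative paying $x\ge0$, her payoff is

$$x+\int_x^\infty\big(1-\mathbb E\,\delta^{\kappa(v)}\big)\,dv, \tag{2}$$

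where $\kappa(v)$ is the time needed to bring all other indices weakly below $v$. This time is the sum of the times needed by the separate components.

### 3.2 Adding sources to a renewable one

**Definition 1.** A source is *renewable* if its list is deterministic and, when no other source is searched, its index never falls below its initial value.

Stationary and improving sources with deterministic lists are renewable.

**Theorem 1.** *If source 1 is renewable, then $V^\chi\ge\gamma V^1$ for every discount factor, initial consideration set and collection of other sources. The constant $\gamma$ cannot be increased.*

For a DM who follows the index policy, the value of access to additional sources can thus be negative. Its infimum, as a fraction of $V^1$, is exactly $\gamma-1$.

**Proof of Theorem 1.** Sharpness follows from Proposition 1. We prove the inequality in three steps. Step 1 replaces lots by prizes. Step 2 shows that the indices can be low only after the DM has collected a large mass of prizes. Step 3 shows that she is paid for the mass she collects.

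**Step 1.** Let $\kappa_\ell(v)$ be the time needed to bring the indices of all alternatives in lot $\ell$ weakly below $v$. Then $\phi_\ell(v)=\mathbb E\,\delta^{\kappa_\ell(v)}$ is a distribution function on $[0,\bar u]$. Give the lots independent *prizes* $Z_\ell\sim\phi_\ell$.

In the *prize problem*, finding a lot reveals its prize. A DM who stops after $\sigma$ searches receives $\delta^\sigma$ times the largest of a fallback $x$ and the prizes she has found. If she may use the sources in $\mathcal J$, her value solves

$$F^{\mathcal J}_S(x)=\max\Big\{x,\ \max_{j\in\mathcal J}\delta\,\mathbb E\,F^{\mathcal J}_{S+j}(x\vee M)\Big\}, \tag{3}$$

where $M$ is the largest new prize on the page, or zero if there is none. We omit $\mathcal J$ when it contains all sources.

These functions belong to the class $\mathcal C$ of convex nondecreasing $f$ on $[0,\infty)$ with $f(x)=x$ for $x\ge\bar u$. Each $f\in\mathcal C$ can be written as $f(x)=\mathbb E(x\vee Y)$, where $Y\in[0,\bar u]$ has the right derivative of $f$ as its distribution function.

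**Lemma 1.** *(a) $V^*\le\mathbb EF_\emptyset(Z_0)$.*

*(b) $F^j_S(x)$ is the optimal payoff from the residual technology of source $j$ and a safe alternative paying $x$. In particular, $F^j_S(x)=x$ if and only if $I_j(S)\le x$.*

*(c) For disjoint $\mathcal J$ and $\mathcal J'$, $\;F_S^{\mathcal J\cup\mathcal J'}(x)\le F_S^{\mathcal J}(x)+F_S^{\mathcal J'}(x)-x$.*

Define the *merged list* by always turning the next page of the source that the index policy prefers. Let $V_S(x)$ be the value of the prize problem when the merged list is the only source.

**Lemma 2.** *The index of the merged list at $S$ is $I(S)$.*

The index policy is therefore FP's index policy for the merged list. Let $s(v)$ be the number of its pages turned before $I(S)\le v$ first holds. Let $C(v)$ consist of lot $0$ and the lots on those pages, and put

$$N_v(x)=-\sum_{\ell\in C(v)}\ln\phi_\ell(x),\qquad K(v)=\delta^{s(v)}e^{-N_v(v)},\qquad G(v)=\int_0^{\bar u}N_v(x\vee v)\,dx .$$

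The function $K$ is nondecreasing, with $K(\bar u)=1$ and $G(\bar u)=0$. Moreover, $G(v)$ is finite whenever $K(v)>0$. By (2),

$$V^\chi=\mathbb EV_\emptyset(Z_0)=\int_0^{\bar u}\big(1-\mathbb EK(v)\big)\,dv. \tag{4}$$

**Step 2.** Define the *mass* of a random variable $Y\in[0,\bar u]$ as $\int_0^{\bar u}-\ln\Pr(Y\le x)\,dx$. The mass of a maximum of independent variables is the sum of their masses. In particular, $G(v)$ is the total mass of the prizes $Z_\ell\mathbf 1\{Z_\ell>v\}$ with $\ell\in C(v)$.

For $f(x)=\mathbb E(x\vee Y)$, let $\mu(f)$ be the mass of $Y$, and let $W_f(r)=\min_{x\ge0}\{f(x)-rx\}$ for $r\in[0,1]$. If $q$ is the quantile function of $Y$, the minimum is attained at $x=q(r)$. With Fubini's theorem, this gives

$$W_f(r)=\int_r^1q(k)\,dk,\qquad \mu(f)=\int_0^1\frac{q(k)}{k}\,dk=f(0)+\int_0^1\frac{f(0)-W_f(r)}{r^2}\,dr. \tag{5}$$

**Lemma 3.** *Consider a prize problem with deterministic lists, arbitrary independent prizes in $[0,\bar u]$, and at most $n$ searches. The mass of its value function is at most the total mass of the prizes.*

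**Proof of Lemma 3.** We use induction on $n$. For $n=0$ the mass is zero. Otherwise, let $f$ be the value function, and let $j$ be a best first search when the fallback is zero. Let $g(x)$ be the expected value just after that search when the fallback is $x$.

Because the page is deterministic, $\mu(g)$ is the mass of its prizes plus the mass of the continuation value. By induction, it suffices to show that $\mu(f)\le\mu(g)$.

We have $f\ge\delta g$ and $f(0)=\delta g(0)$. Hence $W_f(r)\ge\delta W_g(r/\delta)$ for $r\le\delta$, while $W_f(r)\ge0$ for $r>\delta$. By (5),

$$\mu(f)\le\delta g(0)+\int_0^\delta\frac{\delta\,[g(0)-W_g(r/\delta)]}{r^2}\,dr+\delta g(0)\Big(\frac1\delta-1\Big)=\mu(g).\qquad\square$$

**Lemma 4.** *Suppose the sources in $\mathcal J$ have deterministic lists, and let $F(x)=\mathbb EF^{\mathcal J}_\emptyset(x\vee Z_0)$. Whenever $K(v)>0$,*

$$F(v)-v\le zG(v)+z\int_z^1\frac{W_F(r)}{r^2}\,dr\qquad\text{for all }z\in(0,1]. \tag{6}$$

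**Proof of Lemma 4.** Fix the first $s(v)$ pages of the merged list, so that $C(v)$ is a fixed set. Define two new systems of prizes:

$$Z'_\ell=Z_\ell\mathbf 1\{\ell\notin C(v)\},\qquad Z''_\ell=Z_\ell\mathbf 1\{\ell\in C(v),\ Z_\ell>v\}.$$

Let $f_1$ and $f_2$ be the corresponding versions of $F$. Over any set of lots, $v\vee\max Z_\ell\le(v\vee\max Z'_\ell)+\max Z''_\ell$. Induction on the horizon in (3) therefore gives $F(v)\le f_1(v)+f_2(0)$.

Under $Z'$, each source in $\mathcal J$ consists of blank pages followed by a residual technology with index at most $v$. By Lemma 1(b) and (c), $f_1(v)=v$.

Let $f$ be the version of $f_2$ with at most $n$ searches, and let $q$ be its quantile function. By (5),

$$z\mu(f)+z\int_z^1\frac{W_f(r)}{r^2}\,dr=\int_0^z\frac zk\,q(k)\,dk+\int_z^1q(k)\,dk\ \ge\ f(0).$$

Lemma 3, with the mass of $Z_0''$ added, gives $\mu(f)\le G(v)$. Also $W_f\le W_F$, because $f\le F$. Letting $n\to\infty$ yields (6). $\square$

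**Step 3.** In the next lemma, the product on the left is read as zero when $K(v)=0$.

**Lemma 5.** *Let $v<v'$, and condition on the first $s(v')$ pages of the merged list. If $K(v')>0$, then*

$$\mathbb E\big[K(v)\,(G(v)-G(v'))\big]\le v'\,\mathbb E\big[K(v')-K(v)\big]. \tag{7}$$

Take the grid $v_i=\bar u(1-i/n)$ for $i=0,\ldots,n$, and write $K_i=K(v_i)$ and $G_i=G(v_i)$. By (4), the monotonicity of $K$, and summation by parts,

$$V^\chi\ge\mathbb E\sum_{i<n}v_i(K_i-K_{i+1})-\frac{\bar u}{n}. \tag{8}$$

Now let source 1 be renewable. If its index is zero, the theorem is immediate from (4). Otherwise, normalize that index to one, and suppose first that lot $0$ is empty.

By (2), $F(x)=x\vee1$ for $\mathcal J=\{1\}$, so $W_F(r)=1-r$. Taking $z=e^{-G_i}$ in (6) gives

$$v_i\ge e^{-G_i}\qquad\text{whenever }K_i>0. \tag{9}$$

In particular, $K_n=0$. Define

$$\Gamma(g)=\int_0^\infty\frac{e^{-s}}{e^g+s}\,ds .$$

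Integration by parts gives $\Gamma'(g)=e^g\Gamma(g)-1$. This is negative and increasing, so $\Gamma$ is decreasing and convex.

Let $X_i=K_i\Gamma(G_i)$, with $X_i=0$ if $K_i=0$. Let $\mathbb E_i$ condition on the first $s(v_i)$ pages. When $K_i>0$, convexity and (7) give

$$\mathbb E_iX_{i+1}\ge\Gamma(G_i)\,\mathbb E_iK_{i+1}+\Gamma'(G_i)\,v_i\,\mathbb E_i(K_i-K_{i+1}).$$

Hence, by (9),

$$\mathbb E_i\big[v_i(K_i-K_{i+1})+X_{i+1}\big]-X_i\ \ge\ \Gamma(G_i)\big(v_ie^{G_i}-1\big)\,\mathbb E_i(K_i-K_{i+1})\ \ge\ 0 .$$

The left side is zero when $K_i=0$. Sum over $i$, use $X_0=\gamma$ and $X_n=0$, and let $n\to\infty$ in (8). This proves $V_\emptyset(0)\ge\gamma$.

For a general initial set, (4) now gives

$$V^\chi\ge\mathbb E(Z_0\vee\gamma)\ge\gamma\,\mathbb E(Z_0\vee1)=\gamma V^1.\qquad\blacksquare$$

### 3.3 Comparison with the optimal policy

The optimal policy can combine sources, plan around their overlap, and choose among them according to what exploration reveals. The next result requires no renewable source.

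**Theorem 2.** *(i) For arbitrary lists, $V^\chi\ge V^*/2$.*

*(ii) If all lists are deterministic, $V^\chi\ge0.58\,V^*$.*

The lists in Proposition 1 are deterministic, so the constant in part (ii) cannot be raised above $\gamma$.

## 4 Extensions

**Other policies.** A policy that uses the pattern of overlap escapes Corollary 1, but it faces a computational limit. In the next statement, $\delta$ is part of the input.

**Proposition 2.** *Unless P = NP, no deterministic policy whose decisions are computable in polynomial time guarantees $0.682\,V^*$. This holds even if lists are deterministic, each has one nonempty page, and all alternatives pay the same constant.*

**Direct search costs.** FP also allow a search to have a direct cost. Our guarantees do not extend to that case.

**Proposition 3.** *If direct costs are allowed, $V^\chi/V^1$ can be arbitrarily small, even with two deterministic lists and with source 1 stationary and free.*

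## 5 Concluding remarks

When search costs only time, overlap destroys the optimality of the search index but leaves a constant share of the payoff. That share is exactly $\gamma$ relative to a renewable source. Relative to the optimum, it lies in $[0.58,\gamma]$ for deterministic lists and in $[1/2,\gamma]$ for random lists. Closing these intervals remains open, as does the question of whether a tractable policy that uses the overlap can guarantee more than $\gamma$.

## References

Boodaghians, S., F. Fusco, P. Lazos and S. Leonardi (2020). "Pandora's Box Problem with Order Constraints." *ACM Conference on Economics and Computation*.

Brown, D. and J. Smith (2013). "Optimal Sequential Exploration: Bandits, Clairvoyants, and Wildcats." *Operations Research* 61.

Chawla, S., D. Christou and T. Dang (2025). "Commitment Gap via Correlation Gap." arXiv:2508.20246.

Chawla, S., D. Christou, A. Harlev and Z. Scully (2024). "Combinatorial Selection with Costly Information." arXiv:2412.03860.

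Choi, M. (2026). "Understanding Pandora's Rule: Why It Works and When It Works." arXiv:2612.02097.

Feige, U. (1998). "A Threshold of ln n for Approximating Set Cover." *Journal of the ACM* 45.

Feige, U., L. Lovász and P. Tetali (2004). "Approximating Min Sum Set Cover." *Algorithmica* 40.

Fershtman, D. and A. Pavan (2020). "Sequential Learning with Endogenous Consideration Sets." CEPR Discussion Paper 15018.

Gergatsouli, E. and C. Tzamos (2023). "Weitzman's Rule for Pandora's Box with Correlations." *NeurIPS*.

Keller, G. and A. Oldale (2003). "Branching Bandits: A Sequential Search Process with Correlated Pay-offs." *Journal of Economic Theory* 113.

Kleinberg, R., B. Waggoner and E. G. Weyl (2016). "Descending Price Optimally Coordinates Search." *ACM Conference on Economics and Computation*.

Streeter, M. and D. Golovin (2008). "An Online Algorithm for Maximizing Submodular Functions." *NeurIPS*.

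Vu, L., J. B. Choi, B. Ravindran and Z. Fu (2026). "The Staged Pandora's Box." arXiv:2611.02722.

Weiss, G. (1988). "Branching Bandit Processes." *Probability in the Engineering and Informational Sciences* 2.

Weitzman, M. (1979). "Optimal Search for the Best Alternative." *Econometrica* 47.

Whittle, P. (1980). "Multi-Armed Bandits and the Gittins Index." *Journal of the Royal Statistical Society B* 42.

## A Proofs

**Proof of Proposition 1.** For real $a\ge0$, let

$$p_a=1-(1-\pi)^a,\qquad h(a)=\frac{\delta p_a}{1-\delta+\delta p_a}.$$

The function $h$ is concave and strictly increasing, with $h(0)=0$. Turning one page with $a$ new lots, keeping any alternative found, and otherwise stopping earns $h(a)$ per unit of discounted time. Both $V^1$ and the initial index of source 1 equal $h(m)$.

Suppose the DM has turned $t$ pages of source 2 without success, and let $k=\lfloor n_t/m\rfloor$. Source 1 now has $k$ blank pages, followed by a technology with index at most $h(m)$. Writing $d$ for the normalized discounted time spent after the blank pages, its index is at most

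$$\sup_{0<d\le1}\frac{\delta^kh(m)\,d}{1-\delta^k+\delta^kd}\le\delta^kh(m)\le h(m\delta^k)<h(m_t).$$

The index of source 2 is at least $h(m_t)$. The DM therefore searches source 2 until she finds an alternative, which she keeps forever. Thus $V^\chi\le\pi\sum_t\delta^{t+1}m_t$.

Write $\delta=e^{-\rho}$ and $x_t=n_t/m$. By (1), $x_{t+1}-x_t\ge e^{-\rho x_t}$, so $e^{\rho x_{t+1}}\ge e^{\rho x_t}+\rho$. It follows that $e^{\rho x_t}\ge1+\rho t$, and

$$\frac{m_t}{m}\le\frac1{\delta(1+\rho t)}+\frac1m .$$

Since $h(m)/\pi\to\delta m/(1-\delta)$ as $\pi\to0$,

$$\limsup_{\pi\to0}\frac{V^\chi}{V^1}\le\frac1m+(e^\rho-1)\sum_{t\ge0}\frac{e^{-\rho t}}{1+\rho t}.$$

The right side tends to $\gamma$ as $m\to\infty$ and $\rho\to0$. $\blacksquare$

**Proof of Corollary 1.** After $t$ unsuccessful searches of source 2, a separable rule acts as it would if the two residual technologies were independent. We show that in that problem every optimal policy begins with source 2.

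Let $\lambda=h(m_t)$, which exceeds the index $I_1$ of source 1. The next page of source 2 yields $\lambda(1-\beta)$ and multiplies the continuation payoff by $\beta=\delta(1-p_{m_t})$.

Suppose a nonempty run of idle periods and searches of source 1 precedes that page. Let the run yield $a$ and multiply the continuation payoff by $\alpha<1$, with $\alpha=0$ if it never ends. Then $a\le I_1(1-\alpha)$. Moving the page to the front gains $(1-\beta)[\lambda(1-\alpha)-a]>0$.

The rule thus searches source 2 until its first success, and earns at most $V^\chi$. $\blacksquare$

**Proof of Lemma 1.** Here and below we use the fact that a bounded function satisfying the Bellman inequalities dominates the value.

(b) Let $T_S(x)$ be the optimal payoff in question. By (2), $T_S(x)=\mathbb E(x\vee Y)$, where $Y$ has distribution function $\mathbb E\,\delta^{\kappa(v)}$. Adding lot $\ell$ to the consideration set multiplies this function by $\phi_\ell$. The expected payoff after a search is therefore $\mathbb ET_{S+j}(x\vee M)$. Thus $T$ solves (3), whose solution on $[0,\bar u]$ is unique among bounded functions. The last claim follows from (2), because $\kappa(v)\ge1$ exactly when $v<I_j(S)$.

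(a) Give each known alternative $a$ an independent prize $Z_a$ with distribution function $\mathbb E\,\delta^{\kappa_a(v)}$, computed from its current state. Put $U=\mathbb EF_S(\max_aZ_a)$. This function is nonnegative, which covers the outside option. By (3), it satisfies the Bellman inequality for every search.

Since $F_S\in\mathcal C$, for each $a$ we can write $U=\mathbb E(Z_a\vee Y)$, where $Y$ is independent of $a$ and unaffected by its exploration. By (2), $\mathbb E(Z_a\vee y)$ is the optimal payoff from $a$ and a safe alternative paying $y$, so it satisfies the Bellman inequality for exploring $a$. Averaging over $Y$ shows that $U$ does too.

(c) The excess $F^{\mathcal J'}_S(x)-x$ is nonnegative and nonincreasing in $x$. A search of a source in $\mathcal J$ can only delete lots from the sources in $\mathcal J'$, so it cannot raise this excess. The same holds with the roles reversed. The right side of (c) therefore satisfies all the Bellman inequalities for $\mathcal J\cup\mathcal J'$. $\square$

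**Proof of Lemma 2.** Let $\lambda=I(S)$, and let $j$ be the source selected at $S$. For $x\ge\lambda$, Lemma 1 gives $x\le V_S(x)\le F_S(x)=x$.

Now let $x<\lambda$. Suppose only source $j$ is searched, and let $\tau\ge1$ be the first number of pages after which its index is at most $\lambda$. Call these pages the *block*. Let $B$ be its set of new lots, $M_B$ their largest prize, and $S^*$ the resulting state. Terms multiplied by $\delta^\tau$ are zero when $\tau=\infty$. The other indices can only fall during the block, so the merged list begins with it.

Let $M_\sigma$ be the largest prize on the first $\sigma$ pages. Stop at the first $\sigma\ge1$ at which the index of $j$ is at most $\lambda\vee M_\sigma$. In the prize problem for source $j$, searching is optimal at every fallback below $\lambda$, and hence, by continuity, at $\lambda$. By Lemma 1(b), this stopping rule is then optimal at fallback $\lambda$, so $\mathbb E[\delta^\sigma(\lambda\vee M_\sigma)]=\lambda$.

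We have $\sigma\le\tau$, with equality when $M_\sigma\le\lambda$. In that event, let the DM continue optimally along the merged list. With $b=\mathbb E[\delta^\tau\mathbf 1\{M_B\le\lambda\}]\le\delta$, we obtain

$$V_S(x)\ge\lambda(1-b)+\mathbb E\big[\delta^\tau\mathbf 1\{M_B\le\lambda\}\,V_{S^*}(x\vee M_B)\big]. \tag{10}$$

The right side exceeds $x$. Lemma 1(b), applied to the merged list, completes the proof. $\square$

**Proof of Lemma 5.** Let $B=C(v)\setminus C(v')$ and $T=s(v)-s(v')$, and let $M_B$ be the largest prize in $B$. Suppose $K(v)>0$, and put

$$\nu=N_v(v)-N_{v'}(v'),\qquad a(x)=-\sum_{\ell\in B}\ln\phi_\ell(x).$$

Then $K(v)=K(v')\delta^Te^{-\nu}$, and $0\le a(x)\le\nu$ for $x\ge v'$. Since $N_v$ is nonincreasing,

$$G(v)-G(v')\le v'\nu+\int_{v'}^{\bar u}a(x)\,dx .$$

Use $ae^{-\nu}\le1-e^{-a}$ for $0\le a\le\nu$ to get

$$K(v)\big(G(v)-G(v')\big)\le K(v')\,\delta^T\,\mathbb E[v'\vee M_B\mid B]-v'K(v).$$

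This also holds when $K(v)=0$. Turning $T$ pages is a feasible stopping rule for the merged list, whose index is at most $v'$. Hence $\mathbb E[\delta^T(v'\vee M_B)]\le v'$, and (7) follows. $\square$

**Proof of Theorem 2(i).** Fix $S$ and $x<\lambda=I(S)$, and keep the notation from the proof of Lemma 2. We claim that

$$F_S(x)\le2\lambda(1-b)+\mathbb E\big[\delta^\tau\mathbf 1\{M_B\le\lambda\}\,F_{S^*}(x\vee M_B)\big]. \tag{11}$$

Given (10) and (11), the finite number $\Theta=\sup_{S,x}(F_S(x)-2V_S(x))^+$ satisfies $\Theta\le\delta\Theta$. Thus $\Theta=0$, and the result follows from Lemma 1(a) and (4).

To prove (11), we first remove the overlap in high prizes. Delete repeated lots within source $j$, which changes nothing. Write $Z_\ell=L_\ell\vee H_\ell$ with independent components. Here $H_\ell$ is distributed as $Z_\ell\mathbf 1\{Z_\ell>\lambda\}$, and $L_\ell$ as $Z_\ell$ given $Z_\ell\le\lambda$ (or is zero if that event is null). Treat the components as separate lots. On the pages of the block only, replace each $H_\ell$ by an independent copy $H'_\ell$.

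Let $\hat F$ denote values in this modified problem. The DM can ignore whichever of $H_\ell$ and $H'_\ell$ she meets second, so $\hat F_S(x)\ge F_S(x)$.

Consider any later state at which the block is unfinished, with current fallback $x'$, and put $\bar x=x'\vee\lambda$. Define the following quantities at that state.

- $d(\cdot)$ and $e(\cdot)$ are the excess values, over the fallback, of source $j$ alone and of all other sources together.
- $Q$ is the discount over the remaining pages of the block, multiplied by the indicator that all their $H'$ prizes are zero.
- $\Phi$ is the expectation of $Q$ times the value of $\hat F$ reached by turning those pages at once.

Put

$$U=(1-\mathbb EQ)\big(\bar x+e(\bar x)\big)+d(\bar x)+\Phi .$$

Once the block is finished, set $U=\hat F$. At the end of the block this agrees with the formula, because $Q=1$ and $d(\bar x)=0$ there. Clearly $U\ge x'$.

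A search of another source leaves $Q$ unchanged and cannot raise $d$. The terms $\bar x+e(\bar x)$ and $\Phi$ satisfy the Bellman inequality for that search by (3). Hence so does $U$.

Now consider a search of source $j$, and mark the resulting quantities with $+$. Let $A$ be the event that no prize on the page exceeds $\lambda$. Then

$$\mathbb EQ=\delta\,\mathbb E[\mathbf 1_AQ^+],\qquad \Phi=\delta\,\mathbb E[\mathbf 1_A\Phi^+].$$

On $A$ we have $\bar x^+=\bar x$. Off $A$ the fallback exceeds $\lambda$, so Lemma 1(c), applied at the end of the block, gives $U^+\le\bar x^++e(\bar x)+d^+(\bar x^+)$. Since $e$ cannot rise, the two cases together give

$$\delta\,\mathbb EU^+\le\delta\,\mathbb E\big[\bar x^++d^+(\bar x^+)\big]+e(\bar x)-(\mathbb EQ)\big(\bar x+e(\bar x)\big)+\Phi\le U,$$

where the last step is (3) for source $j$. Therefore $\hat F\le U$.

At $(S,x)$ we have $d(\lambda)=e(\lambda)=0$ and $\mathbb EQ=b$, so $F_S(x)\le\lambda(1-b)+\Phi$. At $S^*$, the modified problem differs from the original only in that the prizes $H_\ell$ with $\ell\in B$ may still be found. They add at most the expectation of $H_B=\max_{\ell\in B}H_\ell$. Thus $\Phi$ exceeds the expectation in (11) by at most

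$$\mathbb E[\delta^\tau H_B]=\mathbb E[\delta^\tau(\lambda\vee M_B)]-\lambda b\le\lambda(1-b).$$

This proves (11). $\blacksquare$

**Proof of Theorem 2(ii).** Let $r(z)=\sqrt{(3z^2-2)^+}$. Below we construct a continuous, strictly increasing, piecewise smooth function $y$ on $[0,1]$, with $y(0)=0$ and $y(1)=R<1.721$, such that

$$z^3/y\ \text{ is nondecreasing},\qquad y'\,(1-z^3/y)\ge3z\,(1-r(z)). \tag{12}$$

Use the grid of Step 3, on which $K_i$ and $G_i$ are now deterministic. For $k\in(0,1]$, let $i(k)=\max\{i:K_i\ge k\}$. Write $\tilde v(z)$ and $\tilde G(z)$ for $v_i$ and $G_i$ at $i=i(y(z)/R)$. By (8),

$$\int_0^1\tilde v\,y'\,dz=R\sum_{i<n}v_i(K_i-K_{i+1})\le R\Big(V^\chi+\frac{\bar u}n\Big). \tag{13}$$

Apply Lemma 4 to all sources, and write $W=W_F$. Since $W(r)\le F(v)-rv$ for every $v$,

$$W(r(z))\le(1-r(z))\,\tilde v(z)+z\,\tilde G(z)+z\int_z^1\frac{W(r)}{r^2}\,dr .$$

Multiply by $3z$ and integrate over $[0,1]$. The left side becomes $W(0)+\int_0^1rW(r)\,dr$, and the last term becomes $\int_0^1rW(r)\,dr$. As $W(0)=F(0)\ge V^*$,

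$$V^*\le\int_0^13z\,(1-r(z))\,\tilde v\,dz+\int_0^13z^2\,\tilde G\,dz. \tag{14}$$

Let $\zeta$ be the inverse of $y/R$. By (7) and the monotonicity of $\zeta(k)^3/k$,

$$\int_0^13z^2\,\tilde G\,dz\le\sum_{i:\,K_{i+1}>0}v_i(K_i-K_{i+1})\,\frac{\zeta(K_{i+1})^3}{K_{i+1}}\le\int_0^1\tilde v\,\frac{z^3}{y}\,y'\,dz .$$

Combining this with (12), (13) and (14), and letting $n\to\infty$, gives $V^*\le RV^\chi$. Finally, $1/1.721>0.58$.

It remains to construct $y$. For $z^2\le2/3$, put

$$y=\tfrac32z^2+\tfrac23z^3+\tfrac19z^4 .$$

Here $y/z^3$ is decreasing, and $y'(y-z^3)-3zy=\frac2{27}z^6+\frac4{81}z^7\ge0$. Thus (12) holds. At the right endpoint, $y=1.41227\ldots$.

For $z^2\ge2/3$, use $r\in[0,1]$ as the variable, so that $z^2=(2+r^2)/3$. Continue $y$ by $dy/dr=c\,r(1-r)$, with $c$ given in the table. The third and fourth columns refer to the right endpoint of each interval.

| $r$ | $c$ | $y$ (rounded) | $z^3/y$ at most | $1-1/c$ at least |
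|---|---|---|---|---|
| $[0,0.2]$ | 1.64 | 1.44070 | 0.3893 | 0.3902 |
| $[0.2,0.4]$ | 1.68 | 1.51014 | 0.4046 | 0.4047 |
| $[0.4,0.6]$ | 1.78 | 1.59795 | 0.4367 | 0.4382 |
| $[0.6,0.8]$ | 1.97 | 1.67938 | 0.4916 | 0.4923 |
| $[0.8,1]$ | 2.39 | 1.72080 | 0.5812 | 0.5815 |

The logarithmic derivatives of $z^3$ and $y$ are $3r/(2+r^2)$ and $c\,r(1-r)/y$. Since $c(1-r)(2+r^2)\le4<3y$, the ratio $z^3/y$ is nondecreasing. The second condition in (12) reduces to $z^3/y\le1-1/c$. By monotonicity, it needs checking only at the right endpoints, which the table does. $\blacksquare$

**Proof of Proposition 2.** We use Feige's (1998) theorem in the form given by Feige, Lovász and Tetali (2004). For all $\varepsilon,c>0$, given a set system and an integer $k$, it is NP-hard to distinguish the following cases.

- *Yes:* some $k$ sets cover the ground set.
- *No:* for every $x\le ck$, any $x$ sets cover at most a fraction $1-(1-1/k)^x+\varepsilon$ of it.

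Bounded $k$ can be handled by enumeration, so we may take $k$ large. With $e^{-c}\le\varepsilon$, any $x$ sets then cover at most a fraction $1-e^{-x/k}+2\varepsilon$ in the No case.

Let the ground set have $n$ elements, and take disjoint copies $i=1,\ldots,P$ of the system. Each element of copy $i$ is a lot as in Section 2, nonempty with probability $\pi\eta e^{-i\eta/2}/n$. Each set of each copy is the first page of its own source, and all later pages are empty. Set $\delta=1-\eta/k$. The numbers $P,\eta,\pi$ are constants, and the probabilities may be rounded down to rationals with arbitrarily small relative error.

Follow a policy along the history on which all lots are empty. Let $T_\ell$ be the number of periods it takes to find lot $\ell$, and put

$$\Lambda=\pi^{-1}\sum_\ell\Pr(\ell\text{ is nonempty})\,\delta^{T_\ell}.$$

The payoff of the policy is at most $\pi\Lambda$. The probabilities sum to at most $2\pi$, so the payoff is at least $(1-2\pi)\pi\Lambda$ if the first alternative found is kept.

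In the Yes case, covering the copies in order gives $\Lambda\ge\sum_i\eta e^{-i\eta/2}\delta^{ik}$. This is arbitrarily close to $2/3$ when $\eta$ is small and $P\eta$ and $k$ are large.

In the No case, suppose the first $tk/\eta$ periods use $ka_i$ sets of copy $i$, so that $\eta\sum_ia_i\le t$. Let $A(t)$ be the sum of the probabilities of the lots found by then, divided by $\pi$. With $\lambda=e^{-\sqrt t}$,

$$A(t)\le4\varepsilon+\lambda t+\int_0^\infty\max_{a\ge0}\big\{e^{-s/2}(1-e^{-a})-\lambda a\big\}\,ds=4\varepsilon+2-2(1+\sqrt t)\,e^{-\sqrt t}.$$

Since $\delta\le e^{-\eta/k}$,

$$\Lambda\le\int_0^\infty e^{-t}A(t)\,dt\le4\varepsilon+\int_0^\infty e^{-t-\sqrt t}\,dt=4\varepsilon+0.45435\ldots$$

Now $0.682\times\frac23>0.4546$. For suitable constants, a policy guaranteeing $0.682\,V^*$ therefore has $\Lambda>0.4546$ in the Yes case and $\Lambda<0.4544$ in the No case. Simulating it for $O(k)$ periods determines $\Lambda$ accurately enough to tell the cases apart. $\blacksquare$

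**Proof of Proposition 3.** Use the lots of Section 2. Source 1 is free and shows one lot per page, so its index and value equal $h(1)$. The first page of source 2 shows lots $1,\ldots,n$ at a cost $c$, and its later pages are empty. Choose $c$ so that the index of source 2 is $2h(1)$:

$$\delta p_n-(1-\delta)c=2h(1)\,(1-\delta+\delta p_n).$$

For $n\ge3$ and small $\pi$, this $c$ is positive. The index policy searches source 2 first. If it finds nothing, it must pass $n$ blank pages of source 1. Hence

$$\frac{V^\chi}{V^1}\le2(1-\delta+\delta p_n)+\delta^{n+1}.$$

Let $\pi\to0$, then $n\to\infty$, and then $\delta\to1$. $\blacksquare$
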